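# A CONSTANT NUMBER OF HIGH-PRECISION TESTS CERTIFIES LOGICAL COMPUTATION IN BOUNDED ANALYTIC TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A certificate of logical execution must cover all $2^n$ assignments of $n$ facts and every number of reasoning steps. We show that such a certificate can follow from a number of random one-step tests that is independent of $n$, of the model's width, and of the horizon. The result applies to a recurrent Transformer with an analytic activation, such as SiLU or GELU, whose depth per step, absolute row sums, and content-dependent attention scores are bounded by a constant, and to a logical update of bounded fan-in. Each test compares the fact readout, the successor state, and the Jacobian with declared values, to inverse-polynomial tolerance. A model that lacks the required invariant neighborhoods fails a constant fraction of these tests. No sparsity, sign, or circuit structure is assumed of the weights. The proof rests on a dimension-free Remez inequality for the Boolean cube: a function with geometrically convergent polynomial approximations that is large at one vertex is at least inverse-polynomially large on a constant fraction of vertices. Every finite Horn program, after auxiliary atoms are added, has an executor that passes the test. With ReLU, with coarse measurements, or with a single row of logarithmic norm, testing requires $\exp(n^{\Omega(1)})$ queries. Our constants are very large, and the guarantee is asymptotic.

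## 1 INTRODUCTION

A Transformer can be nearly perfect on one distribution of deduction problems and fail on another (Zhang et al., 2023). Reliable deduction requires correctness on every input, which sampled accuracy does not provide (György et al., 2025). Anonymous (2026) formulates a suitable guarantee. Each fact assignment has a neighborhood of neural states, one affine readout recovers the facts throughout, and the network maps each neighborhood into that of the logical successor. That work verifies the guarantee for constructed networks, using exact structural identities and a supplied local dependency structure. It regards finite testing as unable to establish the guarantee. We ask whether testing can replace this structural knowledge when the weights have no known structure.

Existing evidence is largely negative. For hard-attention Transformers, one extra head and six extra coordinates force certificates made of labeled examples to have exponential size (Back de Luca & Fountoulakis, 2026). Those authors ask which stronger protocols escape the barrier. Input sampling can also need exponentially many trials for ReLU networks (Czumaj & Sohler, 2025). Positive results for graph networks let finitely many instances control inputs of all sizes, but their exactness guarantees use min aggregation together with a special penalty or nonnegative weights (Nerem et al., 2025; Wittig et al., 2026; Numeroso, 2026). We instead fix an arbitrarily large atom set and allow dense, signed weights.

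The underlying question is whether an analytic function can hide a large value on a small part of the Boolean cube. A polynomial of degree $m$ is at least half its $L^2$ norm with probability $2^{-O(m)}$ (O'Donnell, 2014, Chapter 9). However, a function such as $n^{-1}\sum_i s_i$ has maximum one and typical size $n^{-1/2}$. Approximating a network at that scale takes degree of order $\log n$, so this argument gives only probability $n^{-O(1)}$. Polynomial Littlewood–Offord bounds require many disjoint large monomials of top degree (Meka et al., 2016; Grebennikov, 2026), which an error function need not have. Dimension-free Remez inequalities are known for analytic functions under volume measure on Euclidean balls (Nazarov et al., 2003), and on discrete grids for polynomials of bounded degree (Slote et al., 2023). To our knowledge, none covers the discrete case of unbounded degree needed here.

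We make four contributions. **First**, we prove such an inequality, with a probability independent of dimension (Theorem 1). **Second**, we deduce that a constant number of random high-precision tests certifies a bounded analytic Transformer against a local update, on all inputs and at all horizons (Theorem 3). **Third**, we show that every finite Horn program in a standard normal form has an executor that passes, and that training examples can serve as the tests. **Fourth**, we prove query lower bounds when analyticity, precision, or boundedness is relaxed (Theorem 6).

## 2 LOGICAL STATES AND BOUNDED TRANSFORMERS

Fix an integer $B\ge2$ and a real-analytic activation $\sigma:\mathbb R\to\mathbb R$. SiLU, GELU, tanh, and softplus qualify. For vectors, $\|\cdot\|$ is the maximum norm. For matrices it is the largest absolute row sum.

**Logical specification.** A fact assignment on $n\ge1$ ground atoms is a vector $s\in\{\pm1\}^n$, with $+1$ meaning established. An update $H:\{\pm1\}^n\to\{\pm1\}^n$ is *$B$-local* if each output bit depends on at most $B$ input bits. Applying one Horn rule with fewer than $B$ premises is such an update.

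Call a ground Horn program *normal* if each atom heads either one rule with at most two premises, or at most two rules with one premise each. Splitting conjunctions and disjunctions into binary steps makes any finite ground program normal. This adds linearly many auxiliary atoms, initially false, and preserves the closure on the original atoms. For a normal program $\mathcal R$, the update $H_{\mathcal R}$ that applies all rules simultaneously and retains established facts is 3-local. It reaches the deductive closure within $n$ steps.

**Native operations.** A state consists of $N$ tokens $x_t\in\mathbb R^d$. An affine map $x\mapsto Wx+b$ is *$B$-bounded* if $\|W\|+\|b\|\le B$. A sublayer first computes
$$z_t=x_t\big/\sqrt{1+\nu\|x_t\|_2^2/d},\qquad 0\le\nu\le B.$$
This is RMS normalization with stabilizer $1/\nu$, with its gain absorbed into the next map. The value $\nu=0$ omits normalization. The sublayer then adds one of the following to $x_t$:
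$$W_2\sigma(W_1z_t),\qquad W_2\big(\sigma(W_1z_t)\odot W_3z_t\big),\qquad W_O\Big(\sum_u \operatorname{softmax}_u\big(q_{htu}(z_t,z_u)+\beta_{htu}\big)V_hz_u\Big)_h .$$
Here $W_1,W_2,W_3,W_O,V_h$ denote $B$-bounded affine maps, and $h$ indexes heads. Each content score $q_{htu}$ is affine in each argument and has magnitude at most $B$ when both arguments have norm at most one. The biases $\beta_{htu}\in\mathbb R\cup\{-\infty\}$ are unrestricted, provided each softmax has a finite entry. Masks and arbitrarily sharp positional addressing are therefore allowed.

A *$B$-bounded Transformer* is a composition of at most $B$ such sublayers, possibly none. There is no limit on the number of tokens, heads, or hidden units, or on the width.

**Interpretation and test.** A *$B$-bounded candidate* consists of:

- a $B$-bounded Transformer $F$, applied once per reasoning step;
- an encoder $\chi$, which is a $B$-bounded affine embedding of $s$ followed by a $B$-bounded Transformer;
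- a $B$-bounded affine fact readout $\varphi$, shared across steps;
- a $B$-local update $H$;
- a declared Jacobian $\Lambda(s)$, whose entries are polynomials of degree at most $B$ and which satisfies $\|\Lambda(s)\|\le1/2$ on the cube.

The basic choice is $\Lambda=0$. The candidate *passes at $s$ with tolerance $\delta$* if
$$\|\varphi(\chi(s))-s\|\le\delta,\qquad \|F(\chi(s))-\chi(H(s))\|\le\delta,\qquad \|DF(\chi(s))-\Lambda(s)\|\le\delta. \tag{1}$$
Tests are drawn from a *$B$-balanced* distribution, meaning that the bits are independent and each takes either sign with probability at least $1/B$.

## 3 A DIMENSION-FREE REMEZ INEQUALITY ON FACT ASSIGNMENTS

For $M>0$ and $0<\rho<1$, let $\mathcal E(M,\rho)$ contain the functions $f:\{\pm1\}^n\to\mathbb R$, in any dimension, that can be written as
$$f=\sum_{m\ge0}p_m,\qquad \deg p_m\le m,\qquad \|p_m\|_\infty\le M\rho^m. \tag{2}$$

**Theorem 1 (Dimension-free Remez inequality).** *For all $M,\rho,B$ and $\varepsilon>0$, there are $\alpha>0$ and $C\ge1$ such that, for every $n$, every $f\in\mathcal E(M,\rho)$ on $n$ bits, and every $B$-balanced $\mu$,*
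$$\max_s|f(s)|\ge\varepsilon\quad\Longrightarrow\quad \Pr_{s\sim\mu}\big[\,|f(s)|>(2n)^{-C}\big]\ge\alpha .$$

The functions $(n^{-1}\sum_is_i)^k$ show that the threshold must decrease polynomially, with an exponent depending on the class. The probability does not decrease at all.

The proof shows that if $f$ is tiny at most vertices, then so are its low-order derivatives in the direction of any fixed vertex. Analytic continuation then bounds $f$ at that vertex. There are three steps in bounding the derivatives:

1. A regularity lemma sorts the variables into scales of decreasing influence.
2. At each scale, a random restriction shows that the non-negligible derivatives at a typical vertex all involve a small set of variables. Such a set carries little influence.
3. The number of scales grows with $n$, so a union bound would lose the dimension-free conclusion. We nest the restrictions and control all scales with one maximal inequality.

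Appendix A gives the proof. It adapts ideas from influence regularization (Diakonikolas et al., 2010) and from the use of maximal disjoint families of monomials (Razborov & Viola, 2013).

## 4 INVARIANT NEIGHBORHOODS FROM RANDOM TESTS

Norm bounds alone say little about the size of a network's errors. They do, however, place those errors in a class to which Theorem 1 applies.

**Proposition 2 (Regularity of native errors).** *There are $M,\rho,K,r_0>0$, with $\rho<1$ and depending only on $\sigma$ and $B$, such that every $B$-bounded candidate has the following properties.*

*(i) For each fixed $u$ with $\|u\|\le1$, every coordinate of*
$$\varphi(\chi(s))-s,\qquad F(\chi(s))-\chi(H(s)),\qquad \big(DF(\chi(s))-\Lambda(s)\big)u$$
*belongs to $\mathcal E(M,\rho)$. So does every coordinate of a $B$-bounded affine function of $\chi(s)$ or of $F(\chi(s))$.*

*(ii) For all $s$ and $\|v\|\le r_0$, we have $\|F(\chi(s)+v)-F(\chi(s))-DF(\chi(s))v\|\le K\|v\|^2$.*

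Appendix B proves this by extending the native operations to a complex neighborhood whose width does not depend on dimension.

**Theorem 3 (Certification from a constant number of tests).** *There are $\alpha,r>0$ and $C\ge1$, depending only on $\sigma$ and $B$, with the following property. Suppose a $B$-bounded candidate fails* (1) *at tolerance $\delta=(2n)^{-C}$ with probability less than $\alpha$ under some $B$-balanced distribution. Then, for **every** $s\in\{\pm1\}^n$,*
$$\|x-\chi(s)\|\le r\quad\Longrightarrow\quad \|F(x)-\chi(H(s))\|\le\tfrac34r\ \text{ and }\ \|\varphi(x)-s\|\le\tfrac12. \tag{3}$$
*Consequently, for $0<\gamma<1$, a $B$-bounded candidate that violates* (3) *passes $\lceil\alpha^{-1}\ln(1/\gamma)\rceil$ independent tests with probability at most $\gamma$.*

*Proof.* With the constants of Proposition 2, put
$$r=\min\{r_0,\ 1/(12K),\ 1/(4B)\},\qquad \varepsilon=r/12,$$
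and take $\alpha,C$ from Theorem 1. Each scalar error function in Proposition 2(i) exceeds $\delta$ in magnitude only where the test fails. By Theorem 1, it is smaller than $\varepsilon$ everywhere. This implication is deterministic, so it holds for all coordinates and all $u$ without a union bound. Thus (1) holds at every $s$ with tolerance $\varepsilon$.

For $\|x-\chi(s)\|\le r$, Proposition 2(ii) now gives
$$\|F(x)-\chi(H(s))\|\le\varepsilon+(\tfrac12+\varepsilon)r+Kr^2\le\tfrac34r.$$
Also $\|\varphi(x)-s\|\le\varepsilon+Br\le1/2$. Finally, a candidate violating (3) passes each test with probability at most $1-\alpha$. □

The displayed estimate is the invariant-box argument of Anonymous (2026, Theorem 2). Theorem 1 supplies its hypotheses on all $2^n$ boxes. If a finite controller evolves independently of the facts, the same proof applies separately at each control state, with that state's encoder as source and its successor's encoder as target.

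Locality of $H$ costs no generality, apart from the value of $B$. Suppose bounded $F,\chi,\varphi$ satisfy (3) for an arbitrary $H$. Truncating (2) for $\varphi_a(F(\chi(s)))$ approximates $H_a$ within $2/3$ by a polynomial of bounded degree. A Boolean function of bounded approximate degree depends on boundedly many bits (Nisan & Szegedy, 1994).

## 5 LOGICAL AND STATISTICAL CONSEQUENCES

**Corollary 4 (Execution, training, and output agreement).**

*(a) Under* (3)*, every run with $\|x_0-\chi(s)\|\le r$ and $\|x_{t+1}-F(x_t)\|\le r/4$ satisfies $\operatorname{sign}\varphi(x_t)=H^t(s)$ for all $t$. For $H=H_{\mathcal R}$, it represents the deductive closure at every $t\ge n$. All interventions ending within $r$ of $\chi(s')$ have the same logical continuation.*

*(b) Fix a family of at most $2^P$ candidates, all $B$-bounded. Draw at least $\alpha^{-1}(P\ln2+\ln(1/\gamma))$ independent examples from a $B$-balanced distribution. With probability at least $1-\gamma$, every member that passes* (1) *on all examples, at the tolerance of Theorem 3, satisfies* (3)*.*

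*(c) Consider two models, each a $B$-bounded encoder followed by a $B$-bounded affine output map. If their outputs differ by at least $\varepsilon$ on one input, they differ by more than $(2n)^{-C'}$ with probability at least $\alpha'$ under every $B$-balanced distribution. Here $\alpha'>0$ and $C'$ depend only on $\sigma,B,\varepsilon$.*

*Proof.* Part (a) follows from (3) by induction. Part (b) is a union bound over the members violating (3). Part (c) applies Theorem 1 to an output difference, which lies in $\mathcal E(2M,\rho)$. □

Part (a) allows rounding error at every step. Part (b) holds however the fitted model was found. Part (c) uses outputs only: within this class, a backdoor that changes one output by a constant leaves a measurable trace on a constant fraction of ordinary inputs.

The test can be passed with one norm bound for all programs.

**Theorem 5 (Executors that pass).** *Let $\sigma$ be SiLU. There is an absolute constant $B_0$ such that every normal program $\mathcal R$ has a $B_0$-bounded candidate with $H=H_{\mathcal R}$ and $\Lambda=0$ that passes* (1) *at every $s$ with tolerance zero. It uses one token of width four per atom, two attention heads, one feed-forward sublayer, and RMS normalization with $\nu=1$. If its masks are replaced by finite positional biases of size $O(\log(2n/\delta))$, it passes with any prescribed tolerance $\delta\in(0,1)$.*

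The proof is in Appendix C.1.

## 6 NECESSITY OF ANALYTICITY, PRECISION, AND BOUNDED NORMS

The lower bounds already hold for the task of retaining facts. Take one token of width $n$, set $\nu=0$, and let $\chi,\varphi,H$ be identity maps. A *query tester with accuracy $\delta$* adaptively chooses points $x\in[-2,2]^n$. It receives $F(x)$ and $DF(x)$, each with adversarial error at most $\delta$. For ReLU we set $\sigma'(0)=0$.

**Theorem 6 (Query lower bounds).** *In each case below, there are one-sublayer networks $F_0$ and $(F_z)_{z\in\{\pm1\}^n}$ such that $F_0$ passes* (1) *exactly with $\Lambda=0$, while $F_z$ reverses a fact at input $z$. A tester that accepts $F_0$ and rejects each $F_z$, with probability at least $2/3$, needs the stated number of queries.*

| | Activation | Norm bound | Accuracy | Queries |
|---|---|---|---|---|
| (a) | ReLU | absolute constant | $\delta=0$ | $e^{n/128}/6$ |
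| (b) | SiLU | absolute constant | $0<\delta\le1$ | $e^{\delta^2n/200}/6$ |
| (c) | SiLU | absolute constant, except $O(\log(2/\delta))$ for one row and its bias | $0<\delta\le1$ | $e^{n/128}/6$ |

The proof is in Appendix C.2. Case (a) shows that SiLU and ReLU, which are interchangeable in the construction of Anonymous (2026), behave very differently under testing: one needs constantly many tests and the other exponentially many. Case (b) shows that accuracy $n^{-0.49}$ requires $\exp(\Omega(n^{0.02}))$ queries. Case (c) shows that at inverse-polynomial accuracy, the constant norm bound cannot be relaxed to $O(\log n)$.

## 7 VERIFICATION SCOPE AND CONCLUSION

For bounded analytic Transformers and local updates, high-precision agreement at a constant number of random states certifies execution from every state and for every horizon. The only probability of error comes from the tester's draws. Beyond evaluating the tests, the tester needs only norm bounds on the weights.

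The guarantee has three limits. The constants $1/\alpha$ and $C$ grow extremely fast with $B$, and we claim no practical certificate for a pretrained checkpoint. The interpretation must be supplied. Finally, the test may reject a network that is logically correct but numerically imprecise, although Theorem 6(b) shows that coarse queries cannot replace it. The optimal dependence of $\alpha$ on $M,\rho,\varepsilon$ remains open.

## REFERENCES

Anonymous. Certifying multi-step logical computation in fixed-parameter Transformers. Under review at ICLR 2027, 2026.

A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and Transformers under minimal overparametrization. arXiv:2605.22964, 2026.

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

A. Czumaj and C. Sohler. Property testing of computational networks. arXiv:2512.07577, 2025.

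I. Diakonikolas, R. Servedio, L.-Y. Tan, and A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. In *CCC*, 2010.

A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026.

A. György, T. Lattimore, N. Lazić, and C. Szepesvári. Beyond statistical learning: Exact learning is essential for general intelligence. Preprint, 2025.

R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 12, 2016.

F. Nazarov, M. Sodin, and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel Journal of Mathematics*, 133, 2003.

R. Nerem, S. Chen, S. Dasgupta, and Y. Wang. Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173, 2025.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

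D. Numeroso. Approximate graph networks contain exact dynamic programs. arXiv:2612.44607, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

A. Razborov and E. Viola. Real advantage. *ACM Transactions on Computation Theory*, 5(4), 2013.

J. Slote, A. Volberg, and H. Zhang. A dimension-free discrete Remez-type inequality on the polytorus. arXiv:2305.10828, 2023.

S. Wittig et al. Which algorithms can graph neural networks learn? Preprint, 2026.

H. Zhang, L. H. Li, T. Meng, K.-W. Chang, and G. Van den Broeck. On the paradox of learning to reason from data. In *IJCAI*, 2023.

## A PROOF OF THE REMEZ INEQUALITY

### A.1 Notation and derivative bounds

Until Appendix A.5, $y$ is uniform on $\{\pm1\}^n$, $f\in\mathcal E(M,\rho)$, and $j\ge1$ is a fixed integer. The letter $K$ denotes a constant depending only on $M,\rho,j$, which may change between occurrences. We identify functions on the cube with their multilinear extensions. Such an extension attains its maximum modulus over $[-1,1]^n$ at a vertex.

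Put $\partial_if(y)=\tfrac12\big(f(y^{i\to1})-f(y^{i\to-1})\big)$. These operators commute, satisfy $\partial_i^2=0$, and do not increase any $L^q$ norm with $q\ge1$. With $\partial_S=\prod_{i\in S}\partial_i$, the Fourier coefficients are $\hat f(S)=\mathbb E\,\partial_Sf$. For $w\in\mathbb R^n$ and $W\subseteq[n]$, define
$$L_w=\sum_iw_i\partial_i,\qquad L_W=\sum_{i\in W}\partial_i,\qquad G_W^a=\sum_{S\subseteq W,\ |S|=a}\partial_S=\frac{L_W^a}{a!}.$$
In particular, $G^0_W$ is the identity. We use Bonami's inequality, $\|p\|_4^4\le9^m\|p\|_2^4$ for $\deg p\le m$ (O'Donnell, 2014, Chapter 9). We also use that a set of size $k$ has at most $(k+1)^j$ subsets of size at most $j$.

**Lemma 7.** *Put $M_b=M\sum_m(2m^2)^b\rho^m$, with $0^0=1$.*

*(a) If $\deg p\le m$ and $\|w\|\le1$, then $\|L_wp\|_\infty\le2m^2\|p\|_\infty$. Hence $\|L_{w_1}\cdots L_{w_b}f\|_\infty\le M_b$ when all $\|w_l\|\le1$, and $G_W^af\in\mathcal E(K,\sqrt\rho)$ for $a\le j$.*

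*(b) If each of $\mathcal I_1,\dots,\mathcal I_b$ is a family of pairwise disjoint subsets of $[n]$, then at every $y$,*
$$\sum_{I_1\in\mathcal I_1,\dots,I_b\in\mathcal I_b}|L_{I_1}\cdots L_{I_b}f(y)|^2\le M_b^2.$$

*Proof.* Fix $y$ and $I\subseteq[n]$, and multiply the coordinates in $I$ by $t\in[-1,1]$. This turns $p$ into a polynomial in $t$ of degree at most $m$, bounded by $\|p\|_\infty$. Markov's polynomial inequality at $t=1$ gives $|\sum_{i\in I}y_i\partial_ip(y)|\le m^2\|p\|_\infty$. Apply this separately to the positive and negative terms to obtain $\sum_i|\partial_ip(y)|\le2m^2\|p\|_\infty$. Summing over (2) proves (a).

For (b), take $w_l=\sum_{I\in\mathcal I_l}\xi_{l,I}\mathbf 1_I$ with independent random signs $\xi_{l,I}$. The sum equals $\mathbb E_\xi|L_{w_1}\cdots L_{w_b}f(y)|^2$. □

### A.2 Removing influential variables

**Lemma 8 (Regularity).** *There are $\theta_0>0$ and an integer $c\ge1$, depending only on $M,\rho,j$, such that the following holds for $0<\theta\le\theta_0$. Every $V\subseteq[n]$ has a superset $V'$ with $|V'|\le|V|+\theta^{-c}$ whose complement $W$ satisfies, for all $y$ outside a set of probability at most $\theta$,*
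$$|\partial_UG_W^af(y)|\le\theta\qquad\text{whenever }a\le j,\ |U|\le j,\ U\cap W\ne\varnothing. \tag{4}$$

*Proof.* By Lemma 7(a), there is $m\le K\log(1/\theta)$ such that $f'=\sum_{i\le m}p_i$ satisfies $\|G_W^a(f-f')\|_\infty\le\theta/2$ for all $W$ and $a\le j$. Note that $f'\in\mathcal E(M,\rho)$. Put $\kappa=3^{-m}\theta^3$.

Start with $W=[n]\setminus V$. While some $i\in W$ and $a\le j$ satisfy $\|\partial_iG_W^af'\|_2>\kappa$, remove $i$ from $W$. Each removal changes the functions under consideration, so we bound the number of removals by a dyadic argument of Rademacher–Menshov type.

Suppose there are at least $T=2^k$ removals, beginning with $i_1,\dots,i_T$. Let $W^{(t)}$ be the current set after $t-1$ removals, so that $W^{(t)}=\{i_t,\dots,i_T\}\cup W^{(T+1)}$. Let $\mathcal I$ consist of $W^{(T+1)}$ and the sets $\{i_t:t\in I\}$ for dyadic intervals $I\subseteq[T]$. It is a union of $k+2$ families of pairwise disjoint sets. Each $W^{(t)}$ is a disjoint union of at most $k+2$ of its members. Cauchy–Schwarz and Lemma 7(b) give, pointwise,
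$$\sum_{t\le T}|\partial_{i_t}G^a_{W^{(t)}}f'|^2\le(k+2)^a\sum_{t\le T}\ \sum_{I_1,\dots,I_a\in\mathcal I}|\partial_{i_t}L_{I_1}\cdots L_{I_a}f'|^2\le(k+2)^{2a}M_{a+1}^2.$$
Taking expectations and summing over $a$ yields $T\kappa^2\le K(k+2)^{2j}\le K\sqrt T$. The process therefore stops after at most $K\kappa^{-4}\le\theta^{-c}$ removals, for suitable $c$.

For the final $W$, we have $\|\partial_UG_W^af'\|_2\le\kappa$ whenever $U$ meets $W$. Summing over the pairs $(a,U)$ in (4), Bonami's inequality and Lemma 7(b) give
$$\sum_{a,U}\mathbb E|\partial_UG_W^af'|^4\le9^m\kappa^2\sum_{a,U}\|\partial_UG_W^af'\|_2^2\le K\theta^6.$$
The probability that any of these functions exceeds $\theta/2$ in magnitude is at most $16K\theta^2$, which is at most $\theta$ for small $\theta_0$. Adding the truncation error proves (4). □

### A.3 Derivatives of a function that is small at most vertices

In the next lemma, the enlarged set $A^*$ does not depend on $g$, $p$, or $\zeta$. This lets one set serve every scale.

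**Lemma 9 (Small covers).** *Fix an integer $\ell\ge1$, and allow $K$ to depend on $\ell$. Every $A\subseteq\{\pm1\}^n$ has a superset $A^*$ with $\Pr(A^*)\le K\Pr(A)$ and the following property.*

*Let $g=G_W^af$ with $a\le j$. Let $p,\zeta\in(0,1]$ satisfy $p^\ell\le\zeta^2$, and suppose $|g|\le\zeta$ outside $A$. Then for every $y\notin A^*$, apart from a set of probability at most $K\zeta$, there is $J\subseteq[n]$ with $|J|\le jp^{-j}$ such that*
$$|\partial_Pg(y)|\le\sqrt\zeta\qquad\text{whenever }1\le|P|\le j,\ P\cap J=\varnothing.$$

*Proof.* **The set $A^*$.** Put $\tau=9^{-\ell}/16$. Draw independent uniform $\omega_i\in[0,1]$ and let $R_p=\{i:\omega_i\le p\}$. Let $\pi_p(y,\omega)$ be the density of $A$ in the subcube through $y$ with free coordinates $R_p$. For fixed $\omega$, these densities are conditional expectations of $\mathbf 1_A$ along a finite chain of $\sigma$-fields. Doob's maximal inequality gives $\Pr_y[\sup_p\pi_p>\tau]\le\Pr(A)/\tau$. Hence
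$$A^*=A\cup\big\{y:\Pr_\omega[\sup\nolimits_p\pi_p>\tau]\ge1/4\big\}$$
has probability at most $(1+4/\tau)\Pr(A)$.

**Subcubes on which $A$ is sparse.** Fix $g,p,\zeta$. Let $h$ be the restriction of $g$ to the subcube, and split it by Fourier degree as $h^{\le\ell}+h^{>\ell}$. If $\pi_p\le\tau$, then Hölder's and Bonami's inequalities give
$$\|h\|_2\le\zeta+\|h^{>\ell}\|_2+\tau^{1/4}\|h^{\le\ell}\|_4\le\zeta+\|h^{>\ell}\|_2+\tfrac12\|h\|_2. \tag{5}$$
Define
$$X=\sum_{P\subseteq R_p,\ |P|\le j}|\partial_Pg(y)|^2,\qquad Y=\sum_{|S|>\ell}(|S|+1)^j\,\hat h(S)^2.$$
By Parseval's identity, the average of $X$ over the subcube is at most $(\ell+1)^j\|h\|_2^2+Y$. When $\pi_p\le\tau$, (5) bounds this by $K(\zeta^2+Y)$.

Averaging over the fixed coordinates and then over $R_p$ gives
$$\mathbb EY=\sum_S\hat g(S)^2\,\mathbb E\big[(|S\cap R_p|+1)^j\mathbf 1\{|S\cap R_p|>\ell\}\big]\le p^\ell\sum_S(|S|+1)^{j+\ell}\hat g(S)^2\le Kp^\ell .$$
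The last step uses $\sum_{|S|=m}\hat g(S)^2\le K\rho^m$, which follows from $g\in\mathcal E(K,\sqrt\rho)$. The event $\pi_p\le\tau$ depends only on the subcube. Therefore $\mathbb E[X\mathbf 1\{\pi_p\le\tau\}]\le K\zeta^2$, and
$$\Pr_{y,\omega}[X>\zeta,\ \pi_p\le\tau]\le K\zeta .$$

**The cover.** Outside a set of $y$ of probability $4K\zeta$, the last event has conditional probability at most $1/4$. If also $y\notin A^*$, then $\Pr_\omega[X>\zeta]\le1/2$.

For such $y$, choose a maximal pairwise disjoint family of sets $P$ with $1\le|P|\le j$ and $|\partial_Pg(y)|>\sqrt\zeta$. If it had at least $p^{-j}$ members, $R_p$ would contain one of them with probability at least $1-1/e>1/2$. That event forces $X>\zeta$, a contradiction. The union of the family is the required set $J$. □

### A.4 Summing over scales

**Proposition 10 (Small level sums).** *For every $\kappa>0$ there are $\alpha>0$ and $C\ge1$, depending only on $M,\rho,j,\kappa$, such that*
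$$\Pr\big[|f|>(2n)^{-C}\big]\le\alpha\quad\Longrightarrow\quad\Big|\sum_{|S|=b}\hat f(S)\Big|\le\kappa\qquad(0\le b\le j).$$

*Proof.* **Scales.** With $c$ from Lemma 8, put $Q=8cj+4$ and $\ell=4j^2Q^{j+1}$. Let $\eta_0>0$ be sufficiently small in terms of $M,\rho,j,\kappa$. No constant $K$ below depends on $\eta_0$. Set
$$\eta_{t+1}=\eta_t^Q,\qquad \alpha=\eta_j,\qquad \delta=\eta_0^2(2n)^{-2j-4}.$$
For $C=2j+4+2\log_2(1/\eta_0)$ we have $(2n)^{-C}\le\delta$. We may therefore assume $\Pr[|f|>\delta]\le\alpha$.

Put $V_{-1}=\varnothing$. For $t\ge0$, if $\eta_t>1/n$, obtain $V_t$ from $V_{t-1}$ by Lemma 8 with $\theta=\eta_t^3$. Otherwise put $V_t=[n]$. Write $W_t=[n]\setminus V_t$. In either case $|V_t|+1\le\eta_t^{-4c}$. Thus the number $N_t$ of subsets of $V_t$ of size at most $j$ satisfies
$$N_t\sqrt{\eta_{t+1}}\le\eta_t^2,\qquad N_t\sqrt\delta\le\eta_0(2n)^{-2}. \tag{6}$$

**Splitting at an empty shell.** Let $Z_t=V_{t+1}\setminus V_t$. For $1\le b\le j$, a subset of $W_t$ of size $b$ misses at least one of $Z_t,\dots,Z_{t+b}$. Classify it by the first shell $Z_u$ that it misses. For every $t\ge-1$ and $J\subseteq[n]$, this gives
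$$G^b_{W_t\setminus J}=G^b_{W_{t+1}\setminus J}+\sum_{u=t+1}^{t+b}\ \sum_P\partial_P\,G^{\,b-|P|}_{W_{u+1}\setminus J}. \tag{7}$$
Here $P$ ranges over the subsets of $V_u\setminus(V_t\cup J)$ of size at most $b$ that meet each of $Z_t,\dots,Z_{u-1}$. Each such $P$ is nonempty, and there are at most $N_u$ of them.

**Induction on the order.** Fix $t_0\ge0$. We construct sets $A_0\subseteq\dots\subseteq A_j$, each of probability at most $K(\alpha+\eta_{t_0})$, such that outside $A_b$,
$$|f|\le\delta,\qquad |G^a_{W_t}f|\le\eta_t\quad(1\le a\le b,\ t\ge t_0). \tag{8}$$
Let $A_0$ be the union of $\{|f|>\delta\}$ and the exceptional sets from Lemma 8 at the scales $t\ge t_0$.

Suppose $A_{b-1}$ has been constructed. For every $t\ge t_0$ with $\eta_t>1/n$, every $u$ with $t<u\le t+b$, and every $0\le a<b$, apply Lemma 9 with
$$A=A_{b-1},\qquad g=G^a_{W_{u+1}}f,\qquad \zeta=\max\{\delta,\eta_{u+1}\},\qquad p=\eta_t^{1/(2j^2)}.$$
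Its hypotheses follow from (8) and from $p^\ell=\eta_{t+j+1}^2\le\zeta^2$. Let $A_b$ be the union of the single set $A_{b-1}^*$ and the exceptional sets of all these applications. There are at most $j^2$ applications at scale $t$, each with $\zeta\le\eta_t$. Hence
$$\Pr(A_b)\le K\Pr(A_{b-1})+K\sum_{t\ge t_0}\eta_t\le K(\alpha+\eta_{t_0}).$$

Fix $y\notin A_b$. We prove $|G^b_{W_t}f(y)|\le\eta_t$ by downward induction on $t\ge t_0$. If $\eta_t\le1/n$, then $W_t$ is empty and the left side is zero.

Otherwise, let $J$ be the union of the covers supplied at $y$ for scale $t$. For small $\eta_0$,
$$|J|+1\le j^3\eta_t^{-1/(2j)}+1\le\eta_t^{-1/j},$$
so $J$ has at most $1/\eta_t$ subsets of size at most $j$. Suppose $v\ge t$, $P\cap W_v=\varnothing$, and $|P|+a\le j$. Inclusion–exclusion gives
$$\partial_PG^a_{W_v\setminus J}-\partial_PG^a_{W_v}=\sum_{\varnothing\ne U\subseteq J\cap W_v,\ |U|\le a}(-1)^{|U|}\,\partial_{P\cup U}\,G^{\,a-|U|}_{W_v}.$$
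By (4), it follows that
$$\big|\partial_PG^a_{W_v\setminus J}f(y)-\partial_PG^a_{W_v}f(y)\big|\le\eta_v^3/\eta_t\le\eta_v^2. \tag{9}$$

Now apply (7) to $f$ at $y$. By the cover property and (9), each term of the double sum has magnitude at most $\sqrt\delta+2\sqrt{\eta_{u+1}}$. By (6) and $\eta_t>1/n$, these terms total at most $3j\eta_t^2$. Apply (9) with $P=\varnothing$ to the other two terms of (7), and use the induction hypothesis at $t+1$. We obtain
$$|G^b_{W_t}f(y)|\le\eta_t^2+\eta_{t+1}+\eta_{t+1}^2+3j\eta_t^2\le(3j+3)\eta_t^2\le\eta_t.$$
This proves (8).

**Restoring all variables.** Lemma 7 bounds $G^a_{W_t}f$ on the exceptional set. Taking $t_0=t$ in (8) therefore gives
$$\|G^a_{W_t}f\|_1\le\delta+K(\alpha+\eta_t)\qquad(0\le a\le j,\ t\ge0).$$
Use (7) with $t=-1$ and $J=\varnothing$. Since $\partial_P$ does not increase the $L^1$ norm, and $\alpha\le\eta_{u+1}$ for $u<j$, (6) yields
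$$\|G^b_{[n]}f\|_1\le K\eta_0+\sum_{u=0}^{j-1}N_u(\delta+K\eta_{u+1})\le K\eta_0\qquad(1\le b\le j).$$
Also $\|f\|_1\le K\eta_0$. Finally, $\sum_{|S|=b}\hat f(S)=\mathbb E\,G^b_{[n]}f$, so it suffices to take $K\eta_0\le\kappa$. □

### A.5 Proof of Theorem 1

**Continuation along a segment.** Let $h:[-1,1]\to\mathbb R$ be the restriction of $f$ to an affinely parametrized segment in $[-1,1]^n$. By (2), it is a sum of polynomials of degree at most $m$ that are bounded by $M\rho^m$. By Bernstein's inequality, such a polynomial is bounded by $M\rho^{m/2}$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho^{-1/2}$. Thus $h$ is bounded there by $M'=M/(1-\sqrt\rho)$.

Let $I\subset[-1,1)$ be a nondegenerate closed interval. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|h(1)|\le(M')^{1-\omega}(\max_I|h|)^{\omega}$, where $\omega>0$ depends only on $\rho$ and $I$. Hence there is $\varepsilon_I>0$, depending only on $M,\rho,I,\varepsilon$, such that
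$$|h(1)|\ge\varepsilon\quad\Longrightarrow\quad\max_I|h|>\varepsilon_I. \tag{10}$$

**Uniform measure.** After changing the signs of variables, assume $|f(1,\dots,1)|\ge\varepsilon$. Take
$$h(t)=f(t,\dots,t)=\sum_bt^b\sum_{|S|=b}\hat f(S).$$
Choose $t_*\in(0,1/2]$ so that the disc of radius $2t_*$ about zero lies in the ellipse, and let $I=[0,t_*]$. Choose $j$ and $\kappa$ with $2\kappa+M'2^{-j}\le\varepsilon_I$, and take $\alpha,C$ from Proposition 10.

Suppose $\Pr[|f|>(2n)^{-C}]\le\alpha$. Then the coefficients of $h$ up to order $j$ have magnitude at most $\kappa$. Cauchy's estimate for the remaining coefficients gives $\max_I|h|\le2\kappa+M'2^{-j}$, contradicting (10).

**Balanced measures.** Put $\theta=1/B$. We can sample from $\mu$ by declaring each coordinate free independently with probability $\theta$, fixing the other coordinates according to suitable independent laws, and assigning uniform signs to the free ones. Let $f_*$ be the resulting random restriction. Viewed as a function of $n$ variables that ignores the fixed ones, it belongs to $\mathcal E(M,\rho)$.

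Let $\bar s$ be the mean of $\mu$. Multilinearity gives $\mathbb Ef_*(w)=f(\bar s+\theta w)$ for $\|w\|\le1$. Let $x$ maximize $|f|$, and take
$$h(t)=f\big(\bar s+(1+t)(x-\bar s)/2\big),\qquad I=[-1,-1+\theta].$$
On $I$ we have $|h|\le\mathbb E\|f_*\|_\infty$. By (10), $\mathbb E\|f_*\|_\infty>\varepsilon_I$. Since $\|f_*\|_\infty\le M'$, it is at least $\varepsilon_I/2$ with probability at least $\varepsilon_I/(2M')$. Applying the uniform case to each such restriction, with $\varepsilon_I/2$ in place of $\varepsilon$, completes the proof. □

## B ANALYTICITY OF THE NATIVE OPERATIONS

We prove Proposition 2. Let $\mathcal T(R,\lambda)$ be the set of complex vectors whose coordinates satisfy $|\operatorname{Re}z_i|<R$ and $|\operatorname{Im}z_i|<\lambda$. Call a family of real maps, of arbitrary dimensions, *tame* if for every $R$ there are $\lambda\in(0,1]$ and $M$ such that each member extends holomorphically to $\mathcal T(R,\lambda)$ with norm at most $M$.

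**Closure properties.** Suppose $\|\Phi\|\le M$ on $\mathcal T(R+1,\lambda)$. Let $x,v$ be real, with $\|x\|<R$ and $0<\|v\|\le\lambda/2$. Apply Schwarz's lemma and Cauchy's estimates coordinatewise to $\zeta\mapsto\Phi(x+\zeta v/\|v\|)$ on $|\zeta|<\lambda$. This gives
$$\|\Phi(x+iv)-\Phi(x)\|\le\frac{2M\|v\|}{\lambda},\qquad \|\Phi(x+v)-\Phi(x)-D\Phi(x)v\|\le\frac{2M\|v\|^2}{\lambda^2}. \tag{11}$$
Since $\Phi(x)$ is real, the first bound makes the imaginary part of the output as small as desired on a sufficiently thin domain. Tameness is therefore preserved by composition. It is also preserved by concatenation, sums, and coordinatewise products. For real $u$ with $\|u\|\le1$, Cauchy's estimate bounds $D\Phi(z)u$ by $2M/\lambda$ on $\mathcal T(R,\lambda/2)$, so directional derivatives are tame too.

**Elementary operations.** Each native operation is tame, with constants depending only on $\sigma$ and $B$.

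- For bounded affine maps this is immediate.
- The activation extends holomorphically to a rectangle around every compact real interval.
- A content score is the sum of a constant, two linear forms, and a bilinear form. Averaging over signs bounds each by $B$ on the real unit balls. The score is therefore at most $B(R+2)^2$ on $\mathcal T(R,1)$.
- If $B\lambda^2\le1/2$, then $\operatorname{Re}\big(1+\nu\sum_iz_i^2/d\big)\ge1/2$. The principal square root gives a bounded extension of normalization.
- If $|\operatorname{Im}q_u|\le1$ for all $u$, then $|\sum_ue^{q_u+\beta_u}|\ge\cos(1)\sum_u|e^{q_u+\beta_u}|$. A softmax average is therefore holomorphic and at most twice the largest value in modulus, whatever the biases and the number of tokens.

It follows that $B$-bounded Transformers and encoders form tame families. The multilinear extension of $H$ is tame, because each coordinate has at most $2^B$ monomials, of degree at most $B$ and with coefficients in $[-1,1]$. Thus every function in Proposition 2(i) is the restriction of a tame function, apart from the term $\Lambda(s)u$. The reference states $\chi(s)$ are uniformly bounded, so (11) proves part (ii).

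**Polynomial expansion.** We use a conformal change of variables, as in Barvinok (2016). Let a scalar function $\Phi$ be holomorphic and bounded by $M$ on $\mathcal T(2,\lambda)=\Omega^n$, where $\Omega$ is a rectangle. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry and uniqueness, $\psi$ is odd and maps the real diameter onto $(-2,2)$. Hence $\psi(\pm\rho)=\pm1$ for some $\rho\in(0,1)$ depending only on $\lambda$.

Expand $\Psi(z)=\Phi(\psi(z_1),\dots,\psi(z_n))$ into homogeneous polynomials $\Psi_m$. For a vertex $s$, Cauchy's estimate for $\zeta\mapsto\Psi(\zeta s)$ gives $|\Psi_m(s)|\le M$. Therefore
$$\Phi(s)=\Psi(\rho s)=\sum_m\rho^m\operatorname{Re}\Psi_m(s)$$
has the form (2). Finally, each coordinate of $\Lambda(s)u$ has degree at most $B$ and magnitude at most $1/2$. It is absorbed by increasing $M$. This proves part (i). □

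## C EXECUTORS AND LOWER BOUNDS

### C.1 Proof of Theorem 5

For a nonpolynomial $C^1$ activation, one-hidden-layer networks approximate every $C^1$ function together with its first derivatives, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). Consider the linear map that sends a network to its values and Jacobians at finitely many distinct points. Its range is dense in a finite-dimensional space, so it is onto. Thus a SiLU network can match any such finite data exactly.

In a normal program, the next value of atom $a$ is $s_a\vee(s_b\wedge s_c)$, or $s_a\vee s_b\vee s_c$, or true. The atoms $b,c$ depend on $a$ and may coincide with each other or with $a$. Encode the three cases by $\tau_a\in\{-1,0,1\}$. Let token $a$ of $\chi(s)$ be $(s_a,\tau_a,0,0)$, and let $\varphi$ read the first coordinates.

Use two heads with zero content scores, masked to positions $b$ and $c$. They write the normalized first coordinates of those tokens into coordinates three and four. The resulting token $y$ lies in a finite set $Y\subset\mathbb R^4$ that does not depend on the program. Its coordinates determine $s_a,\tau_a,s_b,s_c$, and hence the required next token $y^+$.

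The normalization map $\mathcal N$ is injective and has invertible Jacobian. Choose one feed-forward network $g$ such that
$$g(\mathcal N(y))=y^+-y,\qquad Dg(\mathcal N(y))=-D\mathcal N(y)^{-1}\qquad(y\in Y).$$
Its residual sublayer sends $y$ to $y^+$ with zero Jacobian. Hence $F(\chi(s))=\chi(H_{\mathcal R}(s))$ and $DF(\chi(s))=0$. The same $g$ serves all programs, so the norm bound is absolute.

Now replace each mask by bias $\Delta$ at the target and zero elsewhere. Each token after attention is within $O(ne^{-\Delta})$ of its point in $Y$. The attention sublayer has bounded Jacobian by Appendix B, and the feed-forward sublayer is a fixed smooth map on each token. All errors in (1) are therefore $O(ne^{-\Delta})$. □

### C.2 Proof of Theorem 6

Let $F_0$ apply to each coordinate a scalar residual map that fixes $\pm1$ and has zero derivative there. For SiLU, use the interpolation above. For ReLU, use $t\mapsto\sigma(2t+1)-\sigma(2t-1)-1$, cancelling the residual term through $t=\sigma(t)-\sigma(-t)$. For a function $g$ with $g(1)=1$, put
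$$F_z(x)=F_0(x)-2z_1\,g(\langle z,x\rangle/n)\,e_1 .$$
Then $F_z(z)_1=-z_1$.

Suppose $2|g|$ and $2|g'|$ are at most $\delta$ on $[-u_0,u_0]$. The oracle for $F_z$ may then return the answers of $F_0$ whenever $|\langle z,x\rangle|\le u_0n$. For fixed $x\in[-2,2]^n$ and uniform $z$, Hoeffding's inequality bounds the probability of the opposite event by $2e^{-u_0^2n/8}$.

Fix the tester's random choices and consider its $k$ queries to $F_0$. Its transcript on $F_z$ is identical, except with probability at most $2ke^{-u_0^2n/8}$ over $z$. The acceptance probabilities must differ by at least $1/3$, so $k\ge e^{u_0^2n/8}/6$. It remains to choose $g$ and $u_0$.

(a) Take $g(u)=2\sigma(u-1/2)$ and $u_0=1/4$.

(b) Take
$$g(u)=\frac{\sigma(u)+\sigma(-u)}{\tanh(1/2)}=\frac{u\tanh(u/2)}{\tanh(1/2)}.$$
Then $|g(u)|\le1.1u^2$ and $|g'(u)|\le2.2|u|$, so $u_0=\delta/5$ works.

(c) Take $g(u)=\sigma(\kappa(u-1/2))/\sigma(\kappa/2)$ with $\kappa\ge1$, and $u_0=1/4$. For $v<0$, we have $|\sigma(v)|\le|v|e^{-|v|}$ and $|\sigma'(v)|\le(1+|v|)e^{-|v|}$. Also $\sigma(\kappa/2)\ge\kappa/4$. Thus $|g|$ and $|g'|$ are at most $4(1+\kappa)e^{-\kappa/4}$ on $[-u_0,u_0]$, and $\kappa=O(\log(2/\delta))$ suffices.

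Each case adds at most two hidden units, with bounded output weights. Their input rows have absolute sum one in (a) and (b), and $\kappa$ in (c). □
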